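# The Communication Cost of Distributed Mode Finding

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In distributed outlier detection, $L$ nodes hold vectors of length $N$ whose sum concentrates around an unknown mode, except at $s$ outliers. The usual error-free way to learn the mode is to collect $2s+1$ entries from every node. We ask how much of this communication is necessary.

Let the local entries and the mode be at most $U$ in magnitude. Suppose that $L\ge3$, $N\ge 3s$ and $U\ge C_\varepsilon(N/s)^{1+\varepsilon}$ for a fixed $\varepsilon>0$. We prove that the deterministic cost per node is $\Theta(\log U+s\log L)$ bits for real data concentrated within $\pm1$ of the mode, and $\Theta(\log U+s\log\min\{L,\log U\})$ bits for integer data with an exact mode. The upper bounds take one round, and the lower bounds allow unlimited interaction. For real data with up to a quarter outliers and $U$ at least a constant, we also determine the cost of one-round randomized protocols at every error probability up to $1/3$. The main tool is a dimension-free statement about sums of three sets under a heavy-tailed measure.

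## 1. INTRODUCTION

Yan et al. [14] study aggregation queries over data spread across several sites. Each node holds a slice $\mathbf x_l$, and the global data is $\mathbf x=\sum_l\mathbf x_l$. Most entries of $\mathbf x$ lie at or near a value $b$, the *mode*, although the individual slices may show no such pattern. Their algorithm BOMP recovers the mode and the outliers together. To measure its advantage over standard sparse recovery, they charge the latter $2s+1$ further values for learning the mode first [14, Section 6.1.1].

This charge looks unavoidable. Among $2s$ entries, half may be outliers that agree on a false mode. Random sampling reduces the count if errors are allowed, as in the bias-aware sketches of Chen and Zhang [3], but each sample is still a full value.

In this paper, we ask what the mode alone costs in bits. It turns out that the word length has to be paid only once. Each outlier adds a further price, which depends on the number of nodes and on whether the data is real or integral.

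We make the following contributions. All deterministic results assume $N\ge3s$.

- We give one-round deterministic protocols with $O(\log U+s\log L)$ bits per node for real data, and $O(\log U+s\log\min\{L,\log U\})$ for integer data. Sending $2s+1$ values takes $\Omega(s\log U)$ bits.

- We prove matching lower bounds for all deterministic protocols when $L\ge3$ and $U\ge C_\varepsilon(N/s)^{1+\varepsilon}$. This is our main result. In the same range of $U$, it shows that deterministic streaming algorithms for the exact mode need $\Theta(\log U+s\log\log U)$ bits.

- For real data with $L\ge3$, $s=\lfloor N/4\rfloor$ and $U$ at least a constant, we show that one-round protocols with error $\delta\le1/3$ need $\Theta(\log U+\min\{N,\log(1/\delta)\}\log L)$ bits per node.

- We show that the integer lower bound can fail exponentially if there are only two nodes, or if $U$ is somewhat below $N/s$.

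Section 2 defines the problems and Section 3 gives the protocols. Section 4 proves the deterministic lower bounds and Section 5 treats randomized protocols. Section 6 examines the hypotheses. Section 7 discusses related work and Section 8 concludes.

## 2. PRELIMINARIES

### 2.1 Distributed Mode Finding

Logarithms are binary, $[n]=\{1,\dots,n\}$, and $\mathbf 1$ is the all-ones vector. The parameters are integers $L\ge2$, $s\ge1$, $N\ge3s$ and $U\ge4$. An *instance* consists of slices $\mathbf x_1,\dots,\mathbf x_L\in[-U,U]^N$ and a mode $b\in[-U,U]$ satisfying one of the conditions below. Node $l$ knows only $\mathbf x_l$. We write $x(i)$ for entry $i$ of $\mathbf x=\sum_l\mathbf x_l$.

**Definition 1 (exact mode).** *The slices and $b$ are integral, and $x(i)=b$ for all but at most $s$ indices. The task is to output $b$.*

**Definition 2 (approximate mode).** *The slices and $b$ are real, and $|x(i)-b|\le1$ for all but at most $s$ indices. The task is to output a number within $2$ of $b$.*

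The exceptional indices are the *outliers*. In a general protocol, the nodes write bits on a public board, whose contents determine the next writer and the output. In a *one-round* protocol, each node sends one fixed-length message to an aggregator. The *cost* is the worst-case total number of bits, and the cost per node is this total divided by $L$.

We run a deterministic protocol of cost $T$ on arbitrary slices by stopping it after $T$ bits. It then has at most $2^T$ transcripts, and the inputs with a given transcript form a product set. In both problems, two instances whose modes differ by at least $5$ cannot share a transcript.

### 2.2 Tools

We use the standard estimate $\operatorname{lcm}(1,\dots,n)\le4^n$ and two known results.

**Fact 1 (Lev [8, Corollary 1]).** *Let $A_1,\dots,A_k\subseteq[0,\ell]$ be integer sets with at least $n\ge3$ elements each, none contained in an arithmetic progression of difference greater than $1$. If $k\ge2\lceil(\ell-1)/(n-2)\rceil$, then $A_1+\dots+A_k$ contains a block of consecutive integers of length $k(n-1)$.*

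**Fact 2 (Marton [9]).** *Let $P$ be a product distribution on $n$ coordinates. Any distribution $P'$ can be coupled with $P$ so that the expected Hamming distance is at most $\sqrt{n\,D(P'\|P)/2}$, where $D$ is relative entropy.*

## 3. ALGORITHM

Both protocols use only the first $3s$ entries. Each entry reports one symbol of an error-correcting encoding of $b$, so an outlier corrupts one symbol. This adapts the idea of Chinese remainder codes [4].

### 3.1 Phase Sketch

Let $Q=\lceil130(2U)^{1/s}\rceil$, and let $|y|_{\mathbb T}$ be the distance from $y$ to the nearest integer. We fix frequencies $\omega_1,\dots,\omega_{3s}\in[0,1/Q]$ such that

$$\#\{i:|\omega_iz|_{\mathbb T}\le4/Q\}<s\quad\text{for every integer } z\in[Q,2U].\tag{1}$$

Such frequencies exist. If $\omega_i$ is uniform, then $\omega_iz$ is uniform on an interval of length at least $1$, so index $i$ is counted with probability at most $16/Q$. Independent choices therefore violate (1) with probability at most $2U\cdot2^{3s}(16/Q)^s<1$.

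**Algorithm 1: Phase Sketch**

1. For each $i\le3s$, node $l$ sends $\omega_ix_l(i)\bmod1$, rounded to the nearest multiple of $1/(QL)$. It also sends $x_l(i)\bmod4Q$, rounded to the nearest multiple of $1/L$.
2. The aggregator sums over the nodes, obtaining $y_i$ modulo $1$ and $y_i'$ modulo $4Q$.
3. It finds an integer $a\in[-U,U]$ with $|y_i-\omega_ia|_{\mathbb T}\le2/Q$ for at least $2s$ indices.
4. It lifts each $y_i'$ to $(a-2Q,a+2Q]$ and outputs a median.

The integer $b_0$ nearest to $b$ passes the test in step 3 at every non-outlier, so some $a$ is found. The integers $a$ and $b_0$ pass at $s$ or more common indices, so (1) gives $|a-b_0|<Q$. Each non-outlier is therefore lifted to within $1/2$ of $x(i)$, and the median is within $3/2$ of $b$.

For exact instances, the second rounding makes no error and the output is $b$. Each node sends $O(s\log(QL))=O(\log U+s\log L)$ bits.

### 3.2 Residue Sketch

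For exact instances, rounding can be avoided. Choose $p_1,\dots,p_{3s}$ independently and uniformly among the first $P=\lceil9(2U)^{1/s}\log(2U)\rceil$ primes. An integer in $[2U]$ has at most $\log(2U)$ prime factors. The probability that some such integer is divisible by $p_i$ for $s$ indices $i$ is thus at most $2U\cdot2^{3s}(\log(2U)/P)^s<1$. Fix primes for which this does not happen.

Node $l$ sends $x_l(i)\bmod p_i$ for $i\le3s$. Then $b$ is the only integer in $[-U,U]$ that agrees with at least $2s$ of the summed residues. Each node sends $O(s\log P)=O(\log U+s\log\log U)$ bits.

## 4. THEORETICAL ANALYSIS

**THEOREM 1.** *For every $\varepsilon\in(0,1]$ there is a constant $C_\varepsilon$ with the following property. If $L\ge3$, $N\ge3s$ and $U\ge C_\varepsilon(N/s)^{1+\varepsilon}$, then the least cost of a deterministic protocol is*

$$\Theta\big(L(\log U+s\log L)\big)\quad\textit{for the approximate mode,}$$

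$$\Theta\big(L(\log U+s\log\min\{L,\log U\})\big)\quad\textit{for the exact mode.}$$

*The implied constants depend only on $\varepsilon$. One-round protocols attain both bounds.*

Section 3 proves the upper bounds. For the lower bounds, we take a transcript that reveals about $c$ bits per node, and change the mode without changing the transcript.

This takes two stages. First, a constant number of nodes shift all but $O(c+s)$ entries, however large $N$ is (Section 4.1). Then other nodes repair these entries until only $O((c+s)/\log K)$ remain, where $K$ is a small power of $L$, capped at about $\log U$ for integers (Section 4.2). Correctness forces more than $s$ entries to remain (Section 4.3).

### 4.1 Sums of Three Sets

**Proposition 1.** *For every $\varepsilon\in(0,1]$ there is $C_1\ge1$ such that the following holds for all $N$ and all real $m\in(0,N]$. There are a positive integer $R\le C_1(N/m)^{1+\varepsilon/2}$ and a distribution $\mu$ on $\mathbb Z^N\cap[-R,R]^N$ with this property. If subsets $A_1,A_2,A_3$ of this box each have measure at least $2^{-c}$, then $A_1+A_2+A_3$ contains a vector within Hamming distance $C_1(m+c)$ of $\mathbf 0$, and a vector within the same distance of $\mathbf 1$.*

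The uniform distribution would not work. The half-space $\sum_ix(i)\ge R\sqrt N$ has constant uniform measure for large $N$, yet a sum of three of its points has at least $\sqrt N$ nonzero entries. Heavy tails remove this obstruction.

**Lemma 1.** *For $\alpha\in[1,2)$ there are $V_0,C_0\ge1$ such that, for every $V\ge V_0$, there is a random integer triple $(a_1,a_2,a_3)$ with sum zero and a common marginal $\pi$ of full support satisfying:*

*(i) $e^{-6/V}\le\pi(a+1)/\pi(a)\le e^{6/V}$ for all $a$, and $\pi(|a|>R)\le8(V/R)^\alpha$ for all $R\ge1$;*

*(ii) $\sum_l\operatorname{Var}_\pi f_l\le C_0\,\mathbb E\big(\sum_lf_l(a_l)\big)^2$ for all bounded $f_1,f_2,f_3:\mathbb Z\to\mathbb R$.*

*Proof.* Let $a,d$ be independent with law $\nu(a)\propto(V+|a|)^{-1-\alpha}$. Choose one of

$$(a,\ d,\ -a-d),\qquad(\lfloor a/2\rfloor,\ \lceil a/2\rceil,\ -a)$$

with equal probability, and permute it uniformly. Let $\nu_-,\nu_+$ be the laws of $\lfloor a/2\rfloor,\lceil a/2\rceil$, so that $\nu_\mp(x)=\nu(2x)+\nu(2x\pm1)$. Then

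$$\pi=(3\nu+\nu*\nu+\nu_-+\nu_+)/6.$$

Adjacent values of $\nu$ differ by a factor of at most $e^{3/V}$, and $\nu(y)\le2^{1+\alpha}\nu(x)$ whenever $|y|\ge|x|/2$. Hence

$$\nu*\nu\le16\nu,\qquad e^{-3/V}2^{-\alpha}\nu\le\nu_\pm\le2\nu,\qquad\pi\le4\nu.\tag{2}$$

The ratio bound in (i) holds for each component of $\pi$. Comparison with integrals gives $\nu(|a|>R)\le2(V/R)^\alpha$, which proves the tail bound.

For (ii), put $\zeta^2=\mathbb E(\sum_lf_l(a_l))^2$. Each of the twelve choices of triple and permutation has second moment at most $12\zeta^2$. Let $\|\cdot\|$ be the $L^2$ norm over $a\sim\nu$, and define

$$h_l=f_l-\mathbb E_\nu f_l,\qquad k=\sum_l\mathbb E_\nu f_l,\qquad g_j(a)=\mathbb E_d\,h_j(-a-d).$$

Averaging the first triple over $d$ gives

$$\|h_l+g_j+k\|\le\sqrt{12}\,\zeta\quad\text{whenever }l\ne j.\tag{3}$$

In particular, any two of $h_1,h_2,h_3$ differ by $O(\zeta)$ in norm. Set $h=h_1+k/3$. Since $h_1$ is centered, $\|h_1\|\le\|h\|$.

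Next,

$$g_j(a+1)-g_j(a)=\sum_d\big(\nu(d-1)-\nu(d)\big)h_j(-a-d).$$

The coefficients are $O(\nu(d)/V)$, so by (2) this function has norm $O(\|h_j\|/V)$. A unit shift changes norms by a bounded factor, so (3) gives

$$\|h(a+1)-h(a)\|=O(\zeta+\|h\|/V).$$

Now use the second triple. Replace each $h_l+k/3$ by $h$, and then replace $\lceil a/2\rceil$ by $\lfloor a/2\rfloor$. The estimates above and (2) yield

$$\|2h(\lfloor a/2\rfloor)+h(-a)\|=O(\zeta+\|h\|/V).$$

By (2), the left side is at least $(2^{1-\alpha/2}e^{-3/(2V)}-1)\|h\|$. Since $\alpha<2$, a large enough $V_0$ gives $\|h\|=O_\alpha(\zeta)$. Finally, $\operatorname{Var}_\pi f_l\le4\|h_l\|^2=O_\alpha(\zeta^2)$. ∎

**Lemma 2.** *Let $\eta=1/(40C_0+20)$. If $\rho_1,\rho_2,\rho_3:\mathbb Z\to[0,1+\eta]$ each have $\pi$-mean $1$, then some integers with $a_1+a_2+a_3=0$ satisfy $\prod_l\rho_l(a_l)\ge1$.*

*Proof.* Suppose not. Put $u_l=\rho_l-1$ and $f_l=\max\{u_l,-3\eta\}$. On the triple of Lemma 1, let

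$$S=\sum_lu_l(a_l),\qquad\tilde S=\sum_lf_l(a_l),\qquad W=\sum_lf_l(a_l)^2.$$

If some $u_l(a_l)<-3\eta$, then $S\le\tilde S\le-\eta$. Otherwise $S=\tilde S$. In both cases,

$$\tilde S^2\le9\eta|S|,\qquad0\le\tilde S-S\le|S|.$$

Since $\mathbb E_\pi u_l=0$, it follows that $0\le\mathbb E_\pi f_l\le\min\{\eta,\mathbb E|S|\}$. Lemma 1(ii) now gives

$$\mathbb EW\le(9C_0+3)\,\eta\,\mathbb E|S|.$$

If $S>0$, no value was truncated, and expanding $\prod_l(1+u_l(a_l))<1$ gives $S\le2W$. As $\mathbb ES=0$, we get $\mathbb E|S|\le4\,\mathbb EW$. By the choice of $\eta$, these inequalities force $\mathbb EW=0$. Then $\prod_l\rho_l(a_l)=1$ almost surely, a contradiction. ∎

*Proof of Proposition 1.* Take $\alpha=2/(1+\varepsilon)$, $V=V_0\sqrt{N/m}$ and $R=\lceil V(16N/m)^{1/\alpha}\rceil$. By Lemma 1(i), the box has $\pi^N$-measure at least $(1-m/(2N))^N\ge2^{-m}$. Let $\mu$ be $\pi^N$ conditioned on the box. Then $\pi^N(A_l)\ge2^{-c-m}$.

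We build a point of each $A_l$, one coordinate at a time. Given the three prefixes, let $\phi_l$ be the probability that an independent $\pi$-distributed continuation of prefix $l$ lies in $A_l$. Let $\rho_l(a)$ be the factor by which $\phi_l$ changes if the next entry is $a$. This function has finite support and $\pi$-mean $1$.

- If all three $\rho_l$ are at most $1+\eta$, choose the entries from Lemma 2. They sum to zero, and $\phi_1\phi_2\phi_3$ does not decrease.
- Otherwise choose a maximizer of each $\rho_l$. Then $\phi_1\phi_2\phi_3$ grows by a factor greater than $1+\eta$.

The product stays positive, so the final points lie in the sets. It never exceeds $1$, so the second case occurs at most $3(c+m)/\log(1+\eta)$ times. This proves the claim for $\mathbf 0$.

For $\mathbf 1$, Cauchy–Schwarz gives

$$\pi^N(A_3)^2\le\pi^N(A_3-\mathbf 1)\Big(\sum_a\frac{\pi(a+1)^2}{\pi(a)}\Big)^N.$$

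The sum equals $1+\mathbb E_\pi\big(\pi(a+1)/\pi(a)-1\big)^2=1+O(V^{-2})$. Thus $\pi^N(A_3-\mathbf 1)\ge2^{-2c-O(m)}$. Repeat the construction with $A_3-\mathbf 1$ in place of $A_3$. ∎

### 4.2 Repair by Many Nodes

In this section, $K\ge2$ and $M\ge4K$ are integers, and $q=\lfloor M/(4K)\rfloor\ge M/(8K)$.

**Lemma 3.** *Consider at least $650K^3$ integer sets of diameter less than $M$. Suppose that each contains $0$, at least $q$ positive elements and at least $q$ negative elements. Then for some positive integer $g\le4K$, their sum contains every multiple of $g$ in $[-M,M]$.*

*Proof.* Each set has greatest common divisor at most $M/(2q)\le4K$. Hence at least $162K^2$ sets share one value $g$. Divide $16K$ of them by $g$, translate them into $[0,M]$, and apply Fact 1 with $n=2q+1$. This shows that the sum of these $16K$ sets contains all multiples of $g$ in an interval $I\subseteq[-16KM,16KM]$ of length at least $4M$.

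Let $t\in[-M,M]$ be a multiple of $g$. Its distance from $I$ is at most $17KM$. Each further set with divisor $g$ can move $I$ towards $t$ by a multiple of $g$ between $q$ and $M$. No such move jumps over $t$, and $136K^2$ moves suffice. All unused sets contribute $0$. ∎

**Proposition 2.** *Let $r\ge1300K^3$, and let $B_1,\dots,B_r\subseteq[M]^N$ each have density at least $2^{-c}$. Let $\mathbf t\in\mathbb Z^N\cap[-M,M]^N$ have at most $n$ nonzero entries. Then some $\mathbf z\in\sum_j(B_j-B_j)$ satisfies the following at all but $2(c+n)/\log K$ indices $i$:*

$$|z(i)-t(i)|\le4K,\quad\text{and}\quad z(i)=t(i)\ \text{ if }\operatorname{lcm}(1,\dots,4K)\text{ divides }t(i).$$

*Proof.* We may assume that the nonzero entries are exactly $1,\dots,n$. Put $B_j^0=B_j$, and define $B_j^i$ for $i=1,\dots,n$ as follows. A *line* is a set of $M$ points of $[M]^N$ that differ only in coordinate $i$. Call $B_j^{i-1}$ *thin* if the lines meeting it contain fewer than $M/K$ of its points on average.

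- If at least $r/2$ sets are thin, *drop* coordinate $i$: replace every set by the union of the lines that meet it. No set shrinks, and thin sets grow by a factor greater than $K$.
- Otherwise *trim* every set that is not thin: on each line, keep only the points with at least $q$ points of the set on each side. At most $2q\le M/(2K)$ points per line are removed, so at least half of the set survives. Thin sets stay unchanged.

The sum of the logarithms of the densities starts at $-rc$ or more and is never positive. A trim lowers it by at most $r$, and a drop raises it by at least $(r/2)\log K$. So there are at most $2(c+n)/\log K$ drops.

Choose $\mathbf y_j=\mathbf y_j'\in B_j^n$. For $i=n,\dots,1$, we move both points from $B_j^i$ into $B_j^{i-1}$, changing only coordinate $i$.

At a dropped coordinate, any such moves will do. At a trimmed coordinate, we keep every $\mathbf y_j'$ fixed, and also $\mathbf y_j$ for the thin sets. For each of the more than $r/2$ trimmed sets, the possible displacements of $\mathbf y_j$ satisfy the hypotheses of Lemma 3. Choose displacements whose sum is $t(i)$ rounded towards zero to a multiple of $g$.

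Coordinate $i$ changes at no other step. Hence $\mathbf z=\sum_j(\mathbf y_j-\mathbf y_j')$ has the required properties. ∎

### 4.3 The Lower Bound

We now finish the proof of Theorem 1. Fix a deterministic protocol of cost $T$ for either problem. Nodes that are not mentioned hold the zero vector. The hypothesis on $U$ implies

$$(N/s)^{1+\varepsilon/2}\le U^{1-\varepsilon/4},\tag{4}$$

and we take $C_\varepsilon$, and hence $U$, large enough for the inequalities below.

**The word length.** Form $\lfloor L/2\rfloor$ pairs of nodes. Give pair $j$ the slices $(a_j\mathbf 1,-a_j\mathbf 1)$, with $a_j\in5\mathbb Z\cap[0,U]$. All these instances have mode $0$. If two of them shared a transcript, exchanging one node's slice would give an instance with the same transcript and mode $a_j'-a_j\ne0$. So all transcripts differ, and $T=\Omega(L\log U)$.

For the second term, put $p=\lfloor L/4\rfloor$ and $K_1=\lfloor(p/2600)^{1/3}\rfloor$. Choose a constant $L_0$ such that $K_1\ge2^{8C_1}$ whenever $L\ge L_0$.

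**Few nodes.** Suppose $3\le L<L_0$. Apply Proposition 1 with $m=s/(2C_1)$. By (4), $5R\le U$. Give three nodes independent slices $5X_l$ with $X_l\sim\mu$. Some transcript has probability at least $2^{-T}$, so its three sets of values $X_l$ each have measure at least $2^{-T}$.

If $C_1(m+T)\le s$, Proposition 1 shows that this transcript occurs on instances with modes $0$ and $5$. Hence $T>s/(2C_1)$. This suffices because $L$ is bounded.

**Many nodes.** Suppose $L\ge L_0$. Apply Proposition 1 with $m=s$, and choose the following parameters.

| Problem | $K$ | Shift $\Delta$ | Grid unit $\lambda$ |
|---|---|---|---|
| Approximate | $K_1$ | $5$ | $1/(4K)$ |
| Exact | $\min\{K_1,\lfloor\frac{\varepsilon}{64}\log U\rfloor\}$ | $\operatorname{lcm}(1,\dots,4K)$ | $1$ |

Let $M=U/\lambda$. In both cases, $\log K\ge8C_1$, $M\ge4K$ and $5\le\Delta\le U^{\varepsilon/8}$. By (4), $7R\Delta\le U$.

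Give $p$ pairs of nodes the slices $(\Delta X_j,-\Delta X_j)$ with $X_j\sim\mu$. Give another $p$ pairs the slices $(\lambda Y_j,-\lambda Y_j)$ with $Y_j$ uniform on $[M]^N$. All choices are independent, and the mode is always $0$.

Fix a transcript of probability at least $2^{-T}$. It occurs exactly when $X_j\in A_j$ and $Y_j\in B_j$ for all $j$, for certain sets $A_j,B_j$. By the product structure, it also occurs when the two nodes of a pair use different elements of their set. So it occurs on an input with aggregate $\Delta\mathbf v+\lambda\mathbf z$, for any

$$\mathbf v\in\sum_j(A_j-A_j),\qquad\mathbf z\in\sum_j(B_j-B_j).$$

Put $c=2T/p$. At most $p/2$ of the $2p$ sets have measure below $2^{-c}$. Thus at least $p/2\ge1300K^3$ sets of each kind have measure at least $2^{-c}$.

Apply Proposition 1 to three such sets $A_j$, and subtract the vector near $\mathbf 0$ from the vector near $\mathbf 1$. The result $\mathbf v$ has entries of magnitude at most $6R$. It differs from $\mathbf 1$ in at most $n=2C_1(s+c)$ places.

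The integer vector $\mathbf t=(\Delta/\lambda)(\mathbf 1-\mathbf v)$ has entries of magnitude at most $M$. Apply Proposition 2 to $\mathbf t$ and the large sets $B_j$ to obtain $\mathbf z$. Then

$$\Delta\mathbf v+\lambda\mathbf z=\Delta\mathbf 1+\lambda(\mathbf z-\mathbf t).$$

Outside $2(c+n)/\log K$ indices, the last term has magnitude at most $1$ in the approximate case. In the exact case it vanishes there, because $\Delta$ divides every $t(i)$.

This input cannot be an instance with mode $\Delta$, so $2(c+n)>s\log K$. Since $\log K\ge8C_1$, we get $c>s\log K/(4+8C_1)$. Therefore $T=pc/2=\Omega(Ls\log K)$, which is the claimed bound in both cases. ∎

**Corollary 1.** *Let $N\ge3s$ and $U\ge C_\varepsilon(N/s)^{1+\varepsilon}$. Suppose that a vector is built from integer updates of magnitude at most $U$, and finally equals some $b\in[-U,U]$ outside at most $s$ entries. The optimal state size of a deterministic, non-uniform, one-pass algorithm that outputs $b$ is $\Theta(\log U+s\log\log U)$ bits.*

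*Proof.* The residue sketch can be maintained under updates. Conversely, let $L=\lceil\log U\rceil$ nodes feed their slices to the algorithm in turn, each writing the resulting state on the board. Apply Theorem 1. ∎

## 5. RANDOMIZED PROTOCOLS

The algorithms of [3, 14] use one round and shared randomness. In this model, the logarithm of the inverse error probability takes the place of $s$.

**THEOREM 2.** *There is an absolute constant $C$ with the following property. Let $L\ge3$, $N\ge4$, $s=\lfloor N/4\rfloor$, $U\ge C$ and $0<\delta\le1/3$. The least cost of a one-round public-coin protocol for the approximate mode, with error at most $\delta$ on every instance, is*

$$\Theta\big(L(\log U+\min\{N,\log(1/\delta)\}\log L)\big).$$

For the upper bound, sample $3k$ indices with replacement, where $k=O(\log(1/\delta))$. By Hoeffding's inequality, at most $k$ are outliers with probability at least $1-\delta$. Run Algorithm 1 on the sample, or on the original data if that is cheaper. The lower bound needs one more lemma.

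### 5.1 Smoothness of a Sum

**Lemma 4.** *Let $Y$ be a sum of $r$ independent variables with densities $f_j$ on $[0,1]$, where $\sum_j\int f_j\log f_j\le(r\log r)/100$. As $r\to\infty$, the total variation distance between $Y$ and $Y+a$ tends to zero, uniformly over these densities and over $|a|\le320$.*

*Proof.* Put $K=r^{1/10}$. At least $r/2$ densities have $\int f_j\log f_j\le(\log r)/50$. Since $f\log f\ge-1$, for large $r$ each of them puts at most half its mass where $f_j>K$. It is therefore an equal mixture of a density $g_j\le2K$ and another density.

With probability $1-o(1)$, at least $\lceil r/8\rceil$ summands are drawn from their $g_j$. Condition on these choices and on the values of all but $\lceil r/8\rceil$ such summands. It remains to treat a convolution $g$ of $\lceil r/8\rceil$ densities $g_j$.

Fix $\xi\ne0$ and a phase $\theta$. The points $x\in[0,1]$ for which $\xi x-\theta$ is within $\min\{|\xi|,1\}/(100K)$ of $2\pi\mathbb Z$ have total length at most $1/(4K)$. They carry at most half the mass of $g_j$. Hence

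$$|\hat g_j(\xi)|\le\exp\big(-\Omega(\min\{\xi^2,1\}/K^2)\big).$$

Also $\int|\hat g_j|^2=O(K)$. Applying Plancherel's identity and splitting at $|\xi|=1$ gives

$$\|g-g(\cdot-a)\|_2^2=O\big((K/\sqrt r)^3+Ke^{-\Omega(r/K^2)}\big)=O(r^{-1.2}).$$

By Chebyshev's inequality, both densities have mass $1-o(1)$ in a common interval of length $r^{0.6}$. Cauchy–Schwarz bounds their $L^1$ distance by $O(r^{-0.3})+o(1)$. ∎

### 5.2 The Lower Bound

Fix a protocol of cost $T$. If one node holds $a\mathbf 1$ with $a\in5\mathbb Z\cap[0,U]$ and the others hold zero, its message identifies $a$ with probability at least $2/3$. So every message has $\Omega(\log U)$ bits.

**Reduction to $n$ entries.** Taking the median of a constant number of repetitions, we may assume that $\delta$ is below any chosen constant. Let $n=\min\{N,\lfloor\gamma_0\log(1/\delta)\rfloor\}\ge1$, where $\gamma_0$ is a small absolute constant. Repeating each entry at most $\lceil N/n\rceil\le2N/n$ times gives a protocol for $n$ entries and up to $n/8$ outliers. We must show $T=\Omega(nL\log L)$.

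Suppose first that $L$ is bounded by a constant. The claim is trivial for $n<8$. For $n\ge8$, the "few nodes" argument of Section 4.3 has $R=O(1)$ and involves only $2^{O(n)}$ instances. If $\gamma_0$ is small, some choice of coins is correct on all of them, so $T=\Omega(n)$. From now on, $L$ is large.

**The instances.** Let $r=\lfloor L/2\rfloor$, let $X_1,\dots,X_r$ be independent and uniform on $[0,1]^n$, and put $Y=\sum_jX_j$. For $J\subseteq[n]$ and $\mathbf d\in\mathbb Z^J$, define an input as follows. Node $j\le r$ holds $X_j$. Each of $r$ further nodes holds $(\mathbf d-Y)/r$ on $J$ and zero elsewhere. All entries are rounded to the nearest multiple of $1/L$. On $J$, the aggregate is within $1$ of $\mathbf d$.

Call $(J,\mathbf d)$ *admissible* if $|J|\ge15n/16$, the entries of $\mathbf d$ are multiples of $5$ in $[-315,315]$, and one of the following holds:

- $\mathbf d=\mathbf 0$, which gives an instance with mode $0$;
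- $d(i)=5$ for all but at most $n/16$ indices of $J$, which gives an instance with mode $5$.

There are at most $128^n$ admissible pairs. For small $\gamma_0$, we can fix the coins so that their error probabilities over $X$ sum to at most $1/4$. Let $\Pi$ be the messages of the first $r$ nodes.

**Choosing $J$.** Write $X(i)=(X_1(i),\dots,X_r(i))$, and similarly $X(J)$. Start with $J=[n]$, and repeatedly delete an index $i$ for which

$$I\big(X(i);\Pi\mid X(J\setminus i)\big)>16T/n.$$

Each deletion lowers $I(X(J);\Pi)\le T$ by more than $16T/n$. So the process ends with $|J|\ge15n/16$.

For $i\in J$, condition on $F_i=(\Pi,X(J\setminus i))$. Each message depends on one slice, so the variables $X_j(i)$ remain independent. Their conditional densities satisfy $\mathbb E\sum_j\int f_j\log f_j\le16T/n$.

Suppose for contradiction that $16T/n\le\gamma^2r\log r$, where $\gamma=2^{-20}$. By Markov's inequality, Lemma 4 then applies to $Y(i)$ given $F_i$, with probability at least $1-\gamma$.

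**A hidden shift.** Let $\sigma$ be uniform on $\{0,5,\dots,315\}^J$ and independent of $X$. Put $Z=(\Pi,Y(J)+\sigma)$. The entries of $\sigma$ are independent, so the chain rule and data processing give

$$I(\sigma;Z)\le\sum_{i\in J}I\big(\sigma(i);Y(i)+\sigma(i)\mid F_i\big)\le(6\gamma+o(1))n\le2^{-14}n.$$

Here each term is at most $6$, and it is $o(1)$ whenever Lemma 4 applies.

Given $Z$, use Fact 2 to couple $\sigma$ with a uniform vector $\tau$. The vector $\tau-5\cdot\mathbf 1\bmod320$ is also uniform. Use Fact 2 again to couple it with a vector $\sigma'$ that has the same conditional law as $\sigma$. By Jensen's inequality, the expected number of indices with $\sigma(i)-\sigma'(i)\ne5$ is at most

$$2\sqrt{n\,I(\sigma;Z)/2}+n/64\le n/32.$$

So with probability at least $1/2$, the vector $\mathbf d=\sigma-\sigma'$ is admissible with mode $5$.

Put $Y'=Y(J)+\mathbf d$. Since $(Z,\sigma')$ has the law of $(Z,\sigma)$, the pair $(\Pi,Y')$ has the law of $(\Pi,Y(J))$.

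For fixed $J$, the output on the input defined by $(J,\mathbf d)$ is a function of $(\Pi,\mathbf d-Y(J))$. But

$$(\Pi,\mathbf d-Y')=(\Pi,\mathbf 0-Y(J)),$$

and no output is correct for both modes $5$ and $0$. By a union bound over $\mathbf d$, the error probabilities of the admissible pairs sum to at least $1/2$. This contradicts the choice of coins, so $T=\Omega(nL\log L)$. ∎

## 6. THE ROLE OF THE HYPOTHESES

**Proposition 3.** *The exact mode has the following deterministic protocols.*

*(a) If $N>2s(L+1)U$, one round with $O(\log(sLU))$ bits per node suffices.*

*(b) If $L=2$ and $N\ge C's^2$ for a large absolute constant $C'$, two successive messages with $O(\log U+\log s)$ bits suffice.*

*Proof.* (a) Each node sends the sum of its first $n=2s(L+1)U+1$ entries. An outlier differs from $b$ by at most $(L+1)U$. So the average of these entries of $\mathbf x$ is less than $1/2$ from $b$.

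(b) Use the first $n=C's^2$ entries, and let $w=\lceil\log(2U+1)\rceil$. For $0\le k<w$, let $\beta_k(\mathbf y)\in\{\pm1\}^n$ record bit $k$ of the entries of $\mathbf y\bmod2^w$.

For fixed $\mathbf y$, random sign vectors $u_0,\dots,u_{w-1}$ satisfy $\langle u_k,\beta_k(\mathbf y)\rangle>2s$ for all $k$ with probability at least $4^{-w}$. By a union bound, some list of $4^wnw$ tuples contains a suitable tuple for each of the $2^{nw}$ residue vectors. Node 1 names a tuple suitable for $\mathbf x_1$.

Node 2 announces the integer $a\in[-U,U]$ for which all $\langle u_k,\beta_k(a\mathbf 1-\mathbf x_2)\rangle$ are positive. The mode qualifies, because $b\mathbf 1-\mathbf x_2$ differs from $\mathbf x_1$ in at most $s$ entries. If $a\ne b$, let $2^k$ be the largest power of two dividing $a-b$. Then $\beta_k(a\mathbf 1-\mathbf x_2)=-\beta_k(b\mathbf 1-\mathbf x_2)$, so $a$ does not qualify. ∎

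Take $L=3$, $U=s$ and $N=9s^2$ in (a). The cost is $O(\log s)$, so the exponent $1+\varepsilon$ in the exact case of Theorem 1 cannot be lowered below $1$.

Now take $N=C's^2$ and $U=s^3$, with $s$ large. By (b), two nodes need $O(\log s)$ bits. By Theorem 1, three nodes need $\Theta(s)$.

## 7. RELATED WORK

### 7.1 Modes and Data Sketches

The data model and the $2s+1$ baseline come from Yan et al. [14]. Chen and Zhang [3] give rigorous randomized recovery guarantees for a broader class of biased vectors. Their $\ell_1$ sketch estimates the bias by the median of $\Theta(\log N)$ sampled values. On the instances of Theorem 2, with error $1/N$, such a sample costs $\Theta(\log N\log(UL))$ bits per node. The optimum is $\Theta(\log U+\log N\log L)$. We know of no earlier lower bound for the mode alone that grows with $s$ and allows arbitrary messages.

### 7.2 Communication Complexity of Sums

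Viola [13] shows that testing whether $L$ numbers have a given sum takes $O(L\log L)$ randomized bits. He proves a matching lower bound for various moduli, and an $\Omega(L\log\log L)$ one-way bound over the integers. Apon, Katz and Malozemoff [1] give tight one-round bounds for distinguishing two sums. These are the closest precedents for our factor $\log L$, and they concern a single sum. Here all entries carry the same answer, and a protocol may combine any of them. Proposition 3 shows that doing so can help exponentially.

Hosseini, Lovett and Yaroslavtsev [5] turn protocols for modular sums into linear sketches when the number of players is at least a constant times the dimension. Theorem 1 applies to bounded integers and reals, starting at three players. Proposition 3(b) extends a known binary phenomenon, seen in the covering-code protocols of Podolskii and Sluch [10] and the colourings of Balogh, Cherkashin and Kiselev [2].

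### 7.3 Couplings and Sumsets

The coordinate-by-coordinate proof of Proposition 1 follows the pattern of Marton's argument [9] for two sets. The gain from a third summand also appears in the work of Hua, Song and Tudose on sums of Gaussian vectors [6]. Our use of heavy tails was suggested by the constant-sum couplings studied by Puccetti et al. [11]. The doubling step in Lemma 1 is an $L^2$ version of an argument of Hyers [7]. Dropping thin coordinates in Proposition 2 adapts the thickness method of Raz and McKenzie [12].

## 8. CONCLUSIONS

With at least three nodes, $N\ge3s$ and $U\ge C_\varepsilon(N/s)^{1+\varepsilon}$, the deterministic cost of the mode is determined up to constant factors. Each node pays for one value. It then pays about $\log L$ bits per outlier for real data, and about $\log\min\{L,\log U\}$ bits per outlier for integer data. Interaction does not help in this range.

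Our results concern communication only: the sketch parameters come from a probabilistic argument, and the decoders search over candidate modes. We leave open the cost of one-round protocols with two nodes, and of randomized protocols with interaction or a vanishing fraction of outliers.
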